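\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed,hyperref}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Par}{\operatorname{Par}}
\newcommand{\Near}{\operatorname{Near}}
\newcommand{\CI}{\operatorname{CI}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Price of Degeneracy in Testing Bayesian Networks}
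\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Canonne, Diakonikolas, Kane, and Stewart showed that identity to a balanced Bayesian network on $n$ bits can be tested with sublinearly many samples against networks of unknown structure, provided that the reference is \emph{$\gamma$-non-degenerate} and the unknown network has no more edges than the reference. For in-degree $d$, their tester spends $O((2^d+d\log n)/\gamma^2)$ samples on verifying the structure. We determine how much of this cost is necessary, for sufficiently small $\gamma$ and distance $\eps$.

For each fixed $d\ge3$ and $\gamma\ge\eps n^{-1/2+\Omega(1)}$, we prove that their bound is optimal. For growing $d\le\frac14\log_2n$, the term $2^d/\gamma^2$ can be removed. Trees behave differently: up to a logarithmic factor, their sample complexity is $\sqrt n/\eps^2+\min\{n^{1/4}/(\eps\gamma),\,n/\eps^2\}$. For balanced trees of bounded degree, we determine the sample complexity of \emph{every individual reference}, within a factor $O(\log n)$, from its edge strengths. We also determine the sample complexity of structure testing, up to a factor $\mathrm{poly}(d)\log n$, for $3\le d\le n/4$ and $\gamma\le1/\mathrm{poly}(d)$. The case $d=2$ remains open.
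\end{abstract}

\section{Introduction}

\subsection{Background}

In identity testing, we know a distribution $Q$, receive samples from a distribution $P$, and must decide whether $P=Q$ or $\|P-Q\|_1>\eps$. On $n$ bits this takes exponentially many samples unless $P$ is assumed to have some structure. Canonne, Diakonikolas, Kane, and Stewart~\cite{CDKS20} studied the case where $P$ and $Q$ are Bayesian networks of in-degree at most $d$.

They found that much depends on whether the graph of $P$ is known. If it is, and $Q$ is balanced, then $O(2^{d/2}\sqrt n/\eps^2)$ samples suffice. If it is not, then testing whether a tree is uniform already requires $\Omega(n/\eps^2)$ samples, which is about the cost of learning. The uniform distribution is compatible with every graph. To exclude such references, they introduced a condition called $\gamma$-non-degeneracy. Assuming this condition, and that $P$ has no more edges than $Q$, they gave a tester with sample complexity
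\begin{equation}\label{eq:old}
O\!\left(\frac{2^{d/2}\sqrt n}{\eps^2}+\frac{2^d+d\log n}{\gamma^2}\right)
\end{equation}
\cite[Theorem 4]{CDKS20}. The second term pays for a \emph{structure tester} \cite[Theorem 3]{CDKS20}, which certifies that $P$ factorizes over the graph of $Q$.

\subsection{This Work: Between Degenerate and Non-Degenerate References}

The bound~\eqref{eq:old} stops improving on learning once $\gamma$ falls to $\eps/\sqrt n$. The lower bound for unknown structure, however, concerns a reference with no dependence at all. It does not tell us whether references with weak dependence are hard, or whether a tester has to verify the structure in the first place.

\begin{question}
How does the sample complexity of testing a Bayes net of unknown structure depend on $\gamma$? Which references can be tested with fewer samples than learning requires?
\end{question}

The answer depends on the in-degree. Up to logarithmic factors, testing non-degenerate trees becomes as hard as learning at $\gamma=\eps n^{-3/4}$. For every fixed $d\ge3$, this happens already at $\gamma=\eps n^{-1/2}$.

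\subsection{Related Work}

\paragraph{Testing graphical models}
Daskalakis and Pan~\cite{DP17} test arbitrary binary trees with $\tilde O(n/\eps^2)$ samples; see~\cite{DDK19} for Ising models. Bhattacharyya, Canonne, and Yang~\cite{BCY22} extend the uniformity lower bound to $\Omega(2^{d/2}n/\eps^2)$, for $d$ up to a small multiple of $\log n$. Testers for general nets, based on entropy testing, appear in~\cite{CY24,CPSY26}. These results for unknown graphs concern worst-case references, so their bounds are at least linear in $n$. Gangrade, Nazer, and Saligrama~\cite{GNS20} study how to detect changes in the graph of an Ising model. They measure separation by the number of changed edges, rather than by statistical distance. We are not aware of an earlier lower bound on the dependence on $\gamma$ in~\eqref{eq:old}.

\paragraph{Methods}
The goal of finding the sample complexity of each reference separately comes from Valiant and Valiant~\cite{VV17}, who studied unstructured distributions. Our lower bounds use the second moment method~\cite{IS03}, together with the idea from~\cite{CDKS20} of spreading distance over many weak edges in random positions. Our tree tester uses the decomposition of Chow and Liu~\cite{CL68}, the observation that pairwise statistics identify all sufficiently strong edges (see~\cite{BK20}), and a variant of the mean tester of~\cite{CCKLW21}. For higher degree, we use a product-of-residuals statistic of the kind studied by Shah and Peters~\cite{SP20}. Our result on structure testing is a reduction to and from conditional independence testing, whose complexity was determined in~\cite{CDKS18}.

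\subsection{Basic Notation and Definitions}

Variables take values in $\{\pm1\}$, and logarithms are natural unless a base is shown. A Bayes net $Q$ with structure $\cS$, a DAG on $[n]$, is specified by its tables $q_j(x)=\E_Q[X_j\mid X_{\Par(j)}=x_{\Par(j)}]$. It has \emph{degree $d$} if each node has at most $d$ parents.

Fix a constant $c\in(0,1/4]$. We call a degree-$d$ net \emph{balanced} if all its conditional probabilities lie in $[c,1-c]$ and each parental configuration has probability at least $c2^{-d}$.

A \emph{tree} is a net of degree $1$; it need not be connected. Its tables have the form $q_j=\alpha_j+\beta_jx_{\Par(j)}$. The \emph{strength} of the edge $e$ entering $j$ is $\gamma_e=\gamma_j=|\beta_j|$, the difference between the two conditional probabilities at $j$. Strength zero is allowed.

\begin{definition}[Non-degeneracy~\cite{CDKS20}]\label{def:nd}
Let $i,j$ be distinct nodes and $S$ a set of at most $d$ other nodes. The triple $(i,j,S)$ is \emph{required} by $\cS$ if one of the following holds:
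\begin{itemize}
\item[(i)] $i$ is a parent of $j$;
\item[(ii)] $S$ contains a common child of $i$ and $j$;
\item[(iii)] some node outside $S$ is a child of $i$ and a parent of $j$;
\item[(iv)] some node outside $S$ is a common parent of $i$ and $j$.
\end{itemize}
A net $Q$ with structure $\cS$ is \emph{$\gamma$-non-degenerate} if, for each required triple, $Q$ has total variation distance at least $\gamma$ from every distribution satisfying $X_i\perp X_j\mid X_S$.
\end{definition}

An \emph{allowed alternative} to $Q$ is a degree-$d$ net with no more edges than $Q$. It need not be balanced, and its topological order is arbitrary. When $d=1$ and $Q$ is a spanning tree, every tree is allowed.

Let $N_d(Q,\eps)$ be the least number of samples with which a tester can accept $Q$, and reject every allowed $P$ with $\|P-Q\|_1>\eps$, each with probability at least $2/3$. Let $N_d(n,\eps,\gamma)$ be its maximum over all balanced, $\gamma$-non-degenerate, degree-$d$ nets $Q$ on $n$ nodes.

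Throughout, $n$ is sufficiently large and $0<\eps\le\eps_0$. The symbols $\eps_0$ and $\gamma_0$ denote small positive constants. Constants may depend on $c$ and on the fixed parameters $\eta>0$ and $\Delta$ below, but never on $d$.

\section{Our Results and Techniques}

\subsection{Main Results}

We begin with trees, for which~\eqref{eq:old} can be improved by a polynomial factor.

\begin{theorem}[Non-Degenerate Trees]\label{thm:tree}
For $0<\gamma\le\gamma_0$,
\[
\Omega\!\left(\frac{\sqrt n}{\eps^2}+\min\left\{\frac{n^{1/4}}{\eps\gamma},\frac n{\eps^2}\right\}\right)
\le N_1(n,\eps,\gamma)\le
O\!\left(\frac{\sqrt n}{\eps^2}+\min\left\{\frac{n^{1/4}\sqrt{\log n}}{\eps\gamma},\frac{n\log n}{\eps^2}\right\}\right).
\]
If $\eps n^{-3/4+\eta}\le\gamma\le\eps n^{-1/4-\eta}$, then
$N_1(n,\eps,\gamma)=\Theta\big(n^{1/4}\sqrt{\log n}/(\eps\gamma)\big)$.
The lower bounds also hold for $N_d(n,\eps,\gamma)$, for every $d\ge1$.
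\end{theorem}

The new rate is the geometric mean of the two terms of~\eqref{eq:old}. In the middle range it is far below $1/\gamma^2$, so the tester cannot notice the loss of any single weak edge. It does not need to. With $m$ samples, each new edge of $P$ can hide only $O(\log n/m)$ of KL divergence. A far alternative must therefore replace $k=\Omega(m\eps^2/\log n)$ edges. Their absence can be detected collectively once $k\gamma^2$ exceeds $\sqrt n/m$, which gives the rate.

A weighted version of this argument treats each reference separately. For a tree $Q$, let $m^*(Q,\eps)$ be the solution $m$ of
\begin{equation}\label{eq:mstar}
\sum_{e}\min\left\{1,\frac1{m^3\eps^2\gamma_e^4}\right\}=m\eps^2 .
\end{equation}
The sum runs over the edges of $Q$, and an edge of strength zero contributes $1$. The solution is unique by monotonicity. We set $m^*=0$ if there are no edges.

\begin{theorem}[The Complexity of Each Reference Tree]\label{thm:inst}
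Every balanced tree $Q$ satisfies
\[
N_1(Q,\eps)=\Omega\big(\sqrt n/\eps^2+m^*(Q,\eps)\big).
\]
If each node of $Q$ has at most $\Delta$ neighbors, then
\[
N_1(Q,\eps)=O\big(\sqrt n/\eps^2+m^*(Q,\eps)\log n\big).
\]
\end{theorem}

No non-degeneracy is assumed here, and nodes of $P$ may have any number of neighbors. A spanning tree with all strengths zero has $m^*=(n-1)/\eps^2$, which recovers \cite[Theorem 2]{CDKS20}. The bound on the number of neighbors cannot be dropped (Corollary~\ref{cor:star}).

For in-degree at least three, we show that the term $\log n/\gamma^2$ cannot be avoided. The factor $2^d$ in front of $1/\gamma^2$, on the other hand, is unnecessary.

\begin{theorem}[Non-Degenerate Nets of Higher Degree]\label{thm:high}
Let $3\le d\le\frac14\log_2n$ and $0<\gamma\le\gamma_0/d^4$. Then
\[
\Omega\!\left(\frac{2^{d/2}\sqrt n}{\sqrt d\,\eps^2}+\frac1{d^6}\min\left\{\frac1{\gamma^2},\frac n{\eps^2}\right\}\right)
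\le N_d(n,\eps,\gamma)\le
O\!\left(\frac{2^{d/2}\sqrt n}{\eps^2}+\frac{d\log n}{\gamma^2}\right).
\]
If also $\gamma\ge\eps n^{-1/2+\eta}$, then $N_d(n,\eps,\gamma)=\Omega(\log n/(d^6\gamma^2))$. In this range, for each fixed $d\ge3$, the sample complexity is $\Theta(\sqrt n/\eps^2+\log n/\gamma^2)$.
\end{theorem}

The hard reference has a hub with many noisy copies. A weak edge from the hub can be replaced by an edge from a random copy, and the tester must then search among the copies. Making this reference non-degenerate is where we use $d\ge3$. For $d=2$ we have only the lower bound of Theorem~\ref{thm:tree} and the upper bound~\eqref{eq:old}, and these do not match.

Finally, we consider the structure testing problem of \cite[Theorem 3]{CDKS20}. The tester is given a degree-$d$ structure $\cS$, but no reference distribution. It samples from a degree-$d$ net $P$ with no more edges than $\cS$. It must accept if $P$ has structure $\cS$ and is $\gamma$-non-degenerate, and reject if $P$ cannot be written with structure $\cS$. Balancedness is not assumed. Put
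\[
\CI(K,\gamma)=\max\left\{\frac{K^{1/2}}{\gamma^2},\ \min\left\{\frac{K^{7/8}}{\gamma},\frac{K^{6/7}}{\gamma^{8/7}}\right\}\right\}.
\]

\begin{theorem}[Structure Testing]\label{thm:struct}
Let $3\le d\le n/4$ and $0<\gamma\le\gamma_0/d^8$. In the worst case over $\cS$, the sample complexity of structure testing is $O(\CI(2^d,\gamma)\,d\log n)$ and
\[
\Omega\!\left(\frac{\CI(2^d,\gamma)}{d^{16}}+\frac{\log n}{d^6\gamma^2}\right).
\]
\end{theorem}

Thus an exponential factor in front of $1/\gamma^2$ is unavoidable in structure testing. The upper bound of Theorem~\ref{thm:high} removes it by using the tables of the reference.

\subsection{Organization}

Section~\ref{sec:prelim} collects our tools. Section~\ref{sec:tree} proves Theorems~\ref{thm:tree} and~\ref{thm:inst}, Section~\ref{sec:high} proves Theorem~\ref{thm:high}, and Section~\ref{sec:struct} proves Theorem~\ref{thm:struct}. The appendices analyze one subroutine and verify the dependence properties of two constructions.

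\section{Preliminaries}\label{sec:prelim}

\paragraph{Results from earlier work}
We use four published results.

\begin{fact}[{\cite[Theorem 1]{CDKS20}}]\label{f:known}
Let $Q$ have degree $d$. Suppose that its conditional probabilities are $\tilde\Omega(1/\sqrt n)$ away from $0$ and $1$, and that its parental configurations have probability $\tilde\Omega(d\eps^2/\sqrt n)$. Then identity to $Q$ can be tested against nets of the same structure with $O(2^{d/2}\sqrt n/\eps^2)$ samples.
\end{fact}

\begin{fact}[{\cite[Section 8.2.2]{CDKS20}}]\label{f:equiv}
Let $\cS$ have degree $d$, and let $P$ be a degree-$d$ net with no more edges than $\cS$. If $X_i\not\perp X_j\mid X_S$ under $P$ for every triple required by $\cS$, then $P$ can be written with structure $\cS$.
\end{fact}

\begin{fact}[\cite{DKW18}]\label{f:hell}
For a known $Q$ on $K$ points, $O(\sqrt K/h)$ samples distinguish $P=Q$ from $\dH^2(P,Q)\ge h$. Here $\dH^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.
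\end{fact}

\begin{fact}[\cite{CDKS18}]\label{f:ci}
For $(X,Y,Z)\in\{\pm1\}^2\times[K]$ and $\gamma$ below a small constant, distinguishing $X\perp Y\mid Z$ from total variation distance at least $\gamma$ to this property has sample complexity $\Theta(\CI(K,\gamma))$.
\end{fact}

\paragraph{Distance to conditional independence}
Write $\Gamma_P(i,j,S)=\E_P|\Cov_P(X_i,X_j\mid X_S)|$. The following estimate appears, with other constants, in~\cite{CDKS20}.

\begin{lemma}\label{lem:cov}
For each triple, $|\Gamma_P-\Gamma_{P'}|\le4\|P-P'\|_1$. The total variation distance from $P$ to the property $X_i\perp X_j\mid X_S$ lies between $\Gamma_P/8$ and $\Gamma_P/2$.
\end{lemma}
\begin{proof}
A value of $X_S$ whose four cells have masses $p_{\pm\pm}$ contributes
\[
\frac{4|p_{++}p_{--}-p_{+-}p_{-+}|}{p_{++}+p_{+-}+p_{-+}+p_{--}}
\]
to $\Gamma_P$. Differentiation shows that this expression is $4$-Lipschitz in each mass. This gives the first assertion and the lower bound. For the upper bound, replace each conditional law of $(X_i,X_j)$ by the product of its marginals. Each conditional cell moves by a quarter of the absolute covariance.
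\end{proof}

\paragraph{Random perturbations}
All our lower bounds for identity testing have the following form. Fix a topological order of a balanced net $Q$. Choose independent random functions $g_1,\dots,g_n$, where $g_j$ depends only on coordinates before $j$ and $|q_j+g_j|\le1$. Let $P_g$ be the net with tables $q_j+g_j$. For samples $x^1,\dots,x^m$, define
\[
\chi_j=\E_{g_j,g_j'}\prod_{s=1}^m\left(1+\frac{g_j(x^s)g_j'(x^s)}{1-q_j(x^s)^2}\right)-1,
\qquad
\langle u,v\rangle_j=\sum_{s=1}^m\frac{u(x^s)v(x^s)}{1-q_j(x^s)^2},
\]
where $g_j'$ is an independent copy of $g_j$.

\begin{lemma}\label{lem:mix}
We have $0\le\chi_j\le\E\exp\langle g_j,g_j'\rangle_j-1$. Suppose that some event $\cE$ satisfies $Q^{\otimes m}(\cE)\ge0.99$ and $\E_Q[\one_\cE\sum_j\chi_j]\le10^{-4}$. Then $\dtv(\E_gP_g^{\otimes m},Q^{\otimes m})\le1/10$.
\end{lemma}
\begin{proof}
By independence of the $g_j$, the likelihood ratio of the mixture is $\Lambda=\prod_j\Lambda_j$, where
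\[
\Lambda_j=\E_{g_j}\prod_s\left(1+\frac{g_j(x^s)(x_j^s-q_j(x^s))}{1-q_j(x^s)^2}\right).
\]
Under $Q$, given the earlier coordinates of all samples, $\Lambda_j$ has mean $1$ and second moment $1+\chi_j$. Hence $\chi_j\ge0$. Each factor in the definition of $\chi_j$ is the expectation of a product of two likelihood ratios, so it is nonnegative. The upper bound then follows from $1+u\le e^u$.

Let $\tilde\Lambda$ be the product of the $\Lambda_j$ over those $j$ with $\sum_{i\le j}\chi_i\le0.01$. Whether $j$ is included depends only on earlier coordinates. So $\E\tilde\Lambda=1$ and $\E[\tilde\Lambda^2/\prod_j(1+\chi_j)]=1$, where the product is over the included $j$. Thus $\E\tilde\Lambda^2\le e^{0.01}$. By Markov's inequality, $\Lambda\ne\tilde\Lambda$ with probability at most $0.02$. The total variation distance is therefore
\[
\E(1-\Lambda)_+\le0.02+\tfrac12\sqrt{e^{0.01}-1}<1/10.\qedhere
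\]
\end{proof}

If, in addition, $P_g$ is an allowed alternative at distance more than $\eps$ with probability at least $0.9$, then $m$ samples do not suffice, because $0.9\cdot\frac23-\frac13>\frac1{10}$. We check distances with the next lemma.

\begin{lemma}\label{lem:far}
There is an absolute constant $A_0$ such that the following holds. If $k$ nodes $j$ satisfy $|g_j|\ge b$ everywhere, and $b\sqrt k\ge A_0\eps$, then $\|P_g-Q\|_1>\eps$.
\end{lemma}
\begin{proof}
For each of these nodes, draw a sign with mean $\operatorname{sign}(g_j(x))(x_j-q_j(x))/2$. Under $Q$ the signs are independent and fair. Under $P_g$ each has conditional mean at least $b/2$, given the past. So the number of positive signs stochastically dominates $\operatorname{Bin}(k,\frac12+\frac b4)$. The total variation distance between this binomial and $\operatorname{Bin}(k,\frac12)$ is $\Omega(\min\{1,b\sqrt k\})$, and it is attained by an upper tail event.
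\end{proof}

As a first application, the fixed-structure lower bound of~\cite{CDKS20} extends to non-uniform references.

\begin{lemma}\label{lem:fixed}
Suppose that a balanced net $Q$ has $J$ nodes whose parental configurations all have probability at most $p$, where $p\ge1/J$. Then $N_d(Q,\eps)=\Omega(\sqrt{J/p}/\eps^2)$. In particular, every balanced net requires $\Omega(\sqrt n/\eps^2)$ samples.
\end{lemma}
\begin{proof}
Perturb each table entry of these nodes by an independent $\pm\delta$, where $\delta=A_0\eps/\sqrt J$. Lemma~\ref{lem:far} gives the distance. If configuration $a$ of node $j$ occurs $n_{j,a}$ times, then $\chi_j\le\exp(O(\delta^4\sum_an_{j,a}^2))-1$. The exponents have expected sum $O(J\delta^4(m+pm^2))$. This is an arbitrarily small constant when $m$ is a small enough multiple of $\sqrt{J/p}/\eps^2$. Apply Lemma~\ref{lem:mix} to the event that the exponents sum to at most $10^{-5}$.
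\end{proof}

\section{Testing Identity of Trees}\label{sec:tree}

Let $\rho^P_{uv}$ be the correlation coefficient of $X_u$ and $X_v$ under $P$. In a binary tree, conditional expectations are affine, so correlations multiply along paths. On pair distributions whose four cells are all at least $c^2/2$, the correlation is a Lipschitz function, and its absolute value is at most some constant $r_0<1$. In a balanced tree, all pair cells are at least $c^2$, and $|\rho_e|=\Theta(\gamma_e)$ for every edge.

\subsection{Identity Testing Algorithm}

Since we will not verify the structure of $P$, we need a test of the tables of $Q$ that is sound for \emph{every} distribution $P$. For a net $Q$ on any DAG, define
\[
\varphi_{j,a}(x)=\one[x_{\Par(j)}=a]\,(x_j-q_j(a)),\qquad
\disc_j^2=\sum_a(\E_P\varphi_{j,a})^2 .
\]

\begin{lemma}[Table Test]\label{lem:table}
There is an absolute constant $C_0$ with the following property. Given $Q$, a nonzero vector $w\in[0,\infty)^n$, and $M\ge\sqrt n$, a test using $O(M)$ samples accepts $Q$ with probability at least $0.99$. With probability at least $0.99$, it rejects any distribution $P$ that satisfies
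\[
\sum_jw_j\disc_j^2\ge C_0\|w\|_2/M .
\]
\end{lemma}

The proof is in Appendix~\ref{app:table}.

Now let $Q$ be a balanced tree, and let $M\ge A\sqrt n/\eps^2$. Call an edge \emph{faint} if $\gamma_e^2\le C_1\log n/M$. Here $C_1$ is a large constant, and $A$ is a larger constant that we choose last.

Order the children of each node so that those attached by faint edges come first. Form the \emph{augmented structure} by giving each node some additional parents: its grandparent, and all its earlier siblings that are attached by faint edges. Ordering the nodes by depth, and then by the sibling order, shows that this graph is acyclic. The distribution $Q$ is a net on it, with tables that ignore the additional parents. We write $\disc_j^+$ for discrepancies in the augmented structure, and $\disc_j$ for those in the tree.

\begin{figure}[ht]
\begin{framed}
\begin{description}
\item[Input] A balanced tree $Q$, a budget $M$, weights $w$, and sample access to $P$.
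\item[Step 1] Use $M$ samples to estimate every cell of every pair marginal to within $\delta=\Theta(\sqrt{\log n/M})$, with overall success probability $0.99$. Return \textsf{reject} if an estimate differs from its value under $Q$ by more than $\delta$.
\item[Step 2] Run the table test on the tree, with all weights equal to $1$.
\item[Step 3] If $w\ne0$, run the table test on the augmented structure, with weights $w$.
\item[Output] Return \textsf{accept} if no step rejected.
\end{description}
\end{framed}
\caption{Testing identity to a tree without verifying its structure.}
\end{figure}

If $P=Q$, the algorithm accepts with probability at least $0.97$. For soundness, we may assume that
\begin{equation}\label{eq:pass}
\text{all pair cells of $P$ and $Q$ agree to within $2\delta$,}\quad\text{and}\quad\sum_j\disc_j^2<C_0\sqrt n/M,
\end{equation}
since otherwise Step 1 or Step 2 rejects with probability at least $0.99$.

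We compare the two graphs without their orientations. An edge is \emph{missing} if it belongs to $Q$ only, and \emph{new} if it belongs to $P$ only. For an edge $e$ of $Q$, let $\Near(e)$ consist of the child endpoints of $e$ and of all edges of $Q$ that share a node with $e$.

\begin{proposition}\label{prop:missing}
Let $P$ be an allowed alternative satisfying~\eqref{eq:pass} and $\|P-Q\|_1>\eps$.
\begin{itemize}
\item[(a)] There are $\Omega(M\eps^2/\log n)$ missing edges, and all of them are faint.
\item[(b)] Suppose that each node meets at most $\Delta$ faint edges. Then every missing edge $e$ with $\gamma_e\ge C_1\log n/M$ has a node $v\in\Near(e)$ with $\disc_v^+=\Omega(\gamma_e)$.
\end{itemize}
The implied constants do not depend on $A$.
\end{proposition}
\begin{proof}
By~\eqref{eq:pass}, all correlations under $P$ are within $O(\delta)$ of those under $Q$, and are at most $r_0$ in absolute value.

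(a) Let $e=\{i,j\}$ be missing. If $i$ and $j$ are disconnected in $P$, then $|\rho_e^Q|=O(\delta)$. Otherwise, delete $e$ from $Q$ and consider the component of $i$. The path from $i$ to $j$ in $P$ leaves this component along some edge $\{a,b\}\ne e$. In $Q$, either $a$ and $b$ are disconnected, or their path contains $e$ and at least one more edge. Hence
\[
|\rho_e^Q|-O(\delta)\le|\rho^P_{ij}|\le|\rho^P_{ab}|\le r_0|\rho^Q_e|+O(\delta).
\]
So $|\rho^Q_e|=O(\delta)$ in both cases, and $e$ is faint. Exchanging the roles of $P$ and $Q$ shows that each new edge $f$ has $|\rho_f^P|=O(\delta)$.

Let $I_P(e)$ be the mutual information of the endpoints of $e$ under $P$. The entropy of $P$ is the sum of its marginal entropies, minus the sum of $I_P$ over its edges. Expanding $\E_P\log Q$ in the same way gives the Chow--Liu decomposition
\[
D(P\|Q)=\sum_{f\text{ new}}I_P(f)-\sum_{e\text{ missing}}I_P(e)+\sum_j\E_PD\big(P_{j\mid\Par(j)}\,\|\,Q_{j\mid\Par(j)}\big),
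\]
where parents are taken in $Q$. We bound KL divergence by $\chi^2$ divergence. This gives $I_P(f)\le(\rho^P_f)^2=O(\delta^2)$. By balancedness and~\eqref{eq:pass}, it also bounds the last sum by $O(\sum_j\disc_j^2)\le\eps^2/4$. Pinsker's inequality gives $D(P\|Q)\ge\eps^2/2$, so there are $\Omega(\eps^2/\delta^2)$ new edges. Since $P$ has no more edges than $Q$, at least as many edges are missing.

(b) Let $e=\{i,j\}$ and $\zeta=\max_{v\in\Near(e)}\disc_v^+$. Let $U$ be either $e$ or the union of $e$ with an adjacent edge of $Q$. Let $R$ be the tree on $U$ whose top node has its marginal under $P$, and whose other nodes use the tables of $Q$.

Each node $v$ of $U$ other than the top one has all earlier nodes of $U$ among its augmented parents. For a directed path, this uses the grandparent. For two siblings, it holds because $e$ is faint and faint children come first. Thus replacing the conditional law of $X_v$, given the earlier nodes of $U$, by its table in $Q$ costs at most $\sum_a|\E_P\varphi_{v,a}|\le2^{(\Delta+2)/2}\disc_v^+$ in $L_1$ distance. It follows that $\|P_U-R\|_1=O(\zeta)$. Moreover, the pair cells of $R$ are at least $c^2/2$, and $|\rho^R_{ij}|=\Theta(\gamma_e)$.

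Suppose that the path from $i$ to $j$ in $P$ starts with an edge $\{i,a\}$ of $Q$. Take $U=\{a,i,j\}$. Then
\[
|\rho^P_{ij}|\le|\rho^P_{aj}|,\qquad\text{whereas}\qquad|\rho^R_{aj}|\le r_0|\rho^R_{ij}|.
\]
So $(1-r_0)|\rho^R_{ij}|=O(\zeta)$, as required. The same argument applies if the path ends with an edge of $Q$.

In the remaining case, either there is no path, or its first and last edges are two distinct new edges. Then $|\rho^P_{ij}|=O(\delta^2)=O(\log n/M)$. Take $U=e$. For large $C_1$ we have $|\rho^P_{ij}|\le|\rho^R_{ij}|/2$, and again $\zeta=\Omega(\gamma_e)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tree}]
First take $M=An\log n/\eps^2$ and $w=0$. Proposition~\ref{prop:missing}(a) would give more than $n$ missing edges. So no far alternative satisfies~\eqref{eq:pass}, and this budget suffices.

Next take $M=A\big(\sqrt n/\eps^2+n^{1/4}\sqrt{\log n}/(\eps\gamma)\big)$, with all weights equal to $1$. Then $\gamma>C_1\log n/M$. Apply Definition~\ref{def:nd} with $S=\emptyset$, together with Lemma~\ref{lem:cov}. Condition (i) gives $\gamma_e\ge\gamma$ for each edge. Conditions (iii) and (iv) give $\gamma_e\gamma_f\ge\gamma$ for adjacent edges. Hence no two faint edges are adjacent, and each node lies in $\Near(e)$ for at most two faint edges $e$. Proposition~\ref{prop:missing} with $\Delta=1$ gives
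\[
\sum_v(\disc_v^+)^2=\Omega\!\left(\frac{M\eps^2\gamma^2}{\log n}\right)=\Omega\!\left(\frac{A^2\sqrt n}M\right).
\]
For large $A$, Step 3 rejects with probability at least $0.99$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:inst}]
Take $M=A(\sqrt n/\eps^2+m^*\log n)$, and put $m=M/(A\log n)\ge\max\{m^*,1\}$. At this $m$, the left side of~\eqref{eq:mstar} is at most $m\eps^2$. Let $F$ be the set of edges with $m^3\eps^2\gamma_e^4>1$. Then at most $m\eps^2$ edges lie outside $F$, and $\sum_{e\in F}\gamma_e^{-4}\le m^4\eps^4$. Set
\[
w_v=\sum_{e\in F:\ v\in\Near(e)}\gamma_e^{-2}.
\]
Since each node has at most $\Delta$ neighbors, $\|w\|_2=O(m^2\eps^2)$.

By Proposition~\ref{prop:missing}(a), at least $m\eps^2$ missing edges lie in $F$ when $A$ is large. Each of them has $\gamma_e\ge m^{-3/4}\ge1/m\ge C_1\log n/M$. Part (b) then gives $\sum_vw_v(\disc_v^+)^2=\Omega(m\eps^2)$. This exceeds $C_0\|w\|_2/M=O(m\eps^2/A)$, so Step 3 rejects with probability at least $0.99$.
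\end{proof}

\subsection{Sample Complexity Lower Bound}

We remove a random set of weak edges and attach their child endpoints to random new parents. Removal alone would lower the average edge strength, which a linear statistic could detect. We compensate by slightly strengthening the edges that stay.

\paragraph{The construction}
Let $Q$ be any balanced tree. Let $\cA$ and $\cJ$ be disjoint nonempty sets of non-root nodes, with $\cA$ before $\cJ$ in a topological order. Suppose that $\gamma_j\le b$ for all $j\in\cA\cup\cJ$. Let $m\ge\sqrt n$ and $\delta>0$ satisfy
\begin{equation}\label{eq:cond}
b\le c\delta,\qquad mb\delta\le\kappa_0,\qquad\delta^2\sqrt{m\log m}\le\kappa_0,
\end{equation}
where $\kappa_0$ is a small constant. Put $L=m\delta^2$ and $y_a=x_a-\E_QX_a$, so that $2c\le|y_a|\le2$.

For each $j\in\cJ$, with parent $i$, fix $\pi_j\in[0,1/2]$. Independently draw $I\sim\operatorname{Bern}(\pi_j)$, a fair sign $\sigma$, and a uniform $a\in\cA$. Set
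\[
g_j=\theta x_i+I\sigma\delta y_a,\qquad\theta=-\beta_j\,\frac{I-\pi_j}{1-\pi_j}.
\]
All other nodes are unperturbed.

If $I=1$, then $j$ has the single parent $a$, and $|g_j|\ge c\delta$ everywhere. We then say that $j$ is \emph{rewired}. If $I=0$, then $j$ keeps its parent. The tables are valid by~\eqref{eq:cond}, so $P_g$ is always an allowed alternative. Note also that $\E g_j=0$, $|\theta|\le\gamma_j$, and $\E\theta^2\le2\pi_j\gamma_j^2$.

\begin{lemma}\label{lem:rewire}
There are a constant $C\ge1$ and an event $\cE$ with $Q^{\otimes m}(\cE)\ge0.99$ such that, for all $j\in\cJ$,
\[
\E_Q[\one_\cE\chi_j]\le C\pi_j^2\left(m^2\gamma_j^4+\frac{L+L^2}m+\frac{e^{CL}-1}{|\cA|}\right).
\]
\end{lemma}
\begin{proof}
Cut the edges entering $\cA\cup\cJ$. Each resulting piece contains at most one node of $\cA$. Nodes in different pieces have covariance $O(b)$, and $b\le1/\sqrt m$ by~\eqref{eq:cond}. Also, $1/(1-q_j^2)=1/(1-\alpha_j^2)+O(b)$ for $j\in\cJ$.

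Let $v$ and $a$ lie in different pieces. Each of $\langle x_v,y_a\rangle_j$ and $\langle y_v,y_a\rangle_j$ is then a sum of $m$ independent bounded terms with mean $O(b)$. Its second moment is $O(m)$. Let $\cE$ be the event that all these sums are $O(\sqrt{m\log m})$. There are at most $2n^3\le2m^6$ of them, so Hoeffding's inequality gives $Q^{\otimes m}(\cE)\ge0.99$. Every other inner product among the $x_v$ and $y_a$ is $O(m)$.

Fix samples in $\cE$ and expand $u=\langle g_j,g_j'\rangle_j$:
\[
u=\theta\theta'\langle x_i,x_i\rangle_j+\delta\theta I'\sigma'\langle x_i,y_{a'}\rangle_j+\delta\theta'I\sigma\langle x_i,y_a\rangle_j+\delta^2II'\sigma\sigma'\langle y_a,y_{a'}\rangle_j .
\]
Let $\mathcal D$ be the event that $I=I'=1$ and $a=a'$. It has probability $\pi_j^2/|\cA|$, and on it $|u|=O(L)$. Outside $\mathcal D$, we have $|u|\le1$ by~\eqref{eq:cond}. Since $\E u=0$,
\[
\chi_j\le\E[e^u-1-u]\le\E[u^2\one_{\mathcal D^c}]+\frac{\pi_j^2}{|\cA|}\big(e^{O(L)}-1\big).
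\]
Now average over the samples. At most one node of $\cA$ shares a piece with $i$. So the first term contributes
\[
O(\pi_j^2)\left(m^2\gamma_j^4+\gamma_j^2\delta^2\Big(m+\frac{m^2}{|\cA|}\Big)+\delta^4m\right).
\]
The lemma follows from $m\gamma_j^2\le1$ and $\delta^2=L/m$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:inst}]
Put $k=m^*\eps^2$. By Lemma~\ref{lem:fixed}, we may assume that $k/\sqrt n$ exceeds any desired constant. Let $p_j=\min\{1,1/((m^*)^2k\gamma_j^4)\}$ be the term of~\eqref{eq:mstar} for the edge entering $j$. Thus $\sum_jp_j=k$.

Take $b=1/\sqrt{m^*}$. Nodes with $\gamma_j>b$ contribute at most $n/k\le k/2$ to this sum. Among the other non-root nodes, let $\cA$ be the first $\lfloor k/4\rfloor$ in topological order, and let $\cJ$ be the rest. With $\pi_j=p_j/2$, we get $k/8\le\sum_{j\in\cJ}\pi_j\le k/2$.

Take $\delta=A/\sqrt{m^*}$ for a large constant $A$. With probability at least $0.9$, at least $k/16$ nodes are rewired. Lemma~\ref{lem:far} then gives distance more than $\eps$, because $c\delta\sqrt{k/16}=cA\eps/4$.

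Take $m=\lfloor\kappa m^*\rfloor$, where $\kappa$ is small in terms of $A$. Then $m\ge\sqrt n$ and~\eqref{eq:cond} hold, and $L\le\kappa A^2$. Since $p_j(m^*)^2\gamma_j^4\le1/k$, the three terms of Lemma~\ref{lem:rewire}, summed over $j$, are
\[
O(\kappa^2),\qquad O(A^2\eps^2),\qquad O(\kappa A^2).
\]
Their sum is below $10^{-4}$ for small enough $\kappa$ and $\eps_0$. Lemma~\ref{lem:mix} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:tree}]
Let $Q$ be a directed path with all $\alpha_j=0$, whose coefficients $\beta_j$ alternate between $1/2$ and $b=C_2\gamma\le1/2$.

A required triple consists of two neighbors, or of two nodes at distance two whose middle node is outside $S$. Given any value of $X_S$, the joint law of the two nodes is proportional to $(1+rxy)f_1(x)f_2(y)$. Here $b/2\le r\le1/2$, and $f_1,f_2$ take values in $[1/2,3/2]$. Their conditional covariance is therefore $\Omega(b)$. By Lemma~\ref{lem:cov}, $Q$ is $\gamma$-non-degenerate for every $d$, once $C_2$ is large.

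The edges of strength $b$ give $m^*=\Omega(\min\{n^{1/4}/(\eps\gamma),n/\eps^2\})$. So the first lower bound follows from Theorem~\ref{thm:inst}.

Now suppose that $\eps n^{-3/4+\eta}\le\gamma\le\eps n^{-1/4-\eta}$. Let $\cA$ and $\cJ$ be the first and second halves of the nodes entered by edges of strength $b$. Set
\[
L=\frac{\eta\log n}C,\qquad m=\left\lfloor\frac{\kappa\,n^{1/4}\sqrt{\log n}}{\eps\gamma}\right\rfloor,\qquad\delta^2=\frac Lm,\qquad\pi_j=\pi=\frac{A^2\eps^2}{\delta^2|\cJ|}.
\]
The range of $\gamma$ gives $m\ge\sqrt n$, $\pi=O(n^{-\eta})$, $\pi|\cJ|\to\infty$, and $mb^2=O(n^{-\eta}\sqrt{\log n})$. In particular,~\eqref{eq:cond} holds for large $n$. With probability at least $0.9$, at least $\pi|\cJ|/2$ nodes are rewired, and Lemma~\ref{lem:far} gives the distance for large $A$. The three terms of Lemma~\ref{lem:rewire}, summed over $j$, are
\[
O\!\left(\frac{A^4m^4\eps^4\gamma^4}{nL^2}\right)=O(A^4\kappa^4),\qquad O(\pi A^2\eps^2L)=o(1),\qquad O(\pi^2n^\eta)=o(1).
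\]
Choose $\kappa$ small and apply Lemma~\ref{lem:mix}.
\end{proof}

\section{Testing Identity of Higher-Degree Bayes Nets}\label{sec:high}

\subsection{Identity Testing Algorithm}

We check each required dependence using the conditional means of $Q$ in place of those of $P$. The resulting error is a product of two errors in the means. It is therefore enough to check the means to accuracy $\sqrt\gamma$.

\begin{proposition}\label{prop:verify}
Let $Q$ be a $\gamma$-non-degenerate degree-$d$ net with full support and structure $\cS$. A test using
\[
O\big((1/\gamma^2+2^{d/2}/\gamma)\,d\log n\big)
\]
samples accepts $Q$, and rejects any allowed alternative that cannot be written with structure $\cS$, each with probability at least $0.99$.
\end{proposition}
\begin{proof}
For a required triple $(i,j,S)$ and a value $z$ of $X_S$, let $a(z)$ and $b(z)$ be the conditional means of $X_i$ and $X_j$ under $Q$. Let $s(z)$ be the sign of their conditional covariance. Define
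\[
F(x)=s(x_S)\,(x_i-a(x_S))\,(x_j-b(x_S)).
\]
Then $|F|\le4$, and $\E_QF=\Gamma_Q(i,j,S)\ge2\gamma$ by Lemma~\ref{lem:cov}.

The test estimates each $\E_PF$ to within $\gamma/2$, and rejects if an estimate is below $3\gamma/2$. It also applies Fact~\ref{f:hell}, with $h=\gamma/32$, to each marginal on at most $d+1$ nodes, and rejects if one of these tests does. There are $n^{O(d)}$ checks, and they can share samples. By Hoeffding's inequality and majority voting, the stated budget makes all of them correct with probability $0.99$. Assume that they are.

\emph{Completeness.} If $P=Q$, every check passes.

\emph{Soundness.} By Fact~\ref{f:equiv}, $P$ satisfies $X_i\perp X_j\mid X_S$ for some required triple. Let $a_P,b_P$ be the conditional means under $P$. If the check on $F$ passes, then
\[
\gamma\le\E_PF=\E_P[s\,(a_P-a)(b_P-b)]\le\tfrac12\E_P\big[(a_P-a)^2+(b_P-b)^2\big].
\]
Say that $\E_P(a_P-a)^2\ge\gamma$. Let $U=S\cup\{i\}$, and let $R$ draw $X_S$ from $P$ and then $X_i$ from its conditional law under $Q$. Applying $\dH^2\ge\dtv^2/2$ conditionally on $X_S$ gives $\dH^2(P_U,R)\ge\gamma/8$. On the other hand,
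\[
\dH(P_U,R)\le\dH(P_U,Q_U)+\dH(Q_S,P_S)\le2\dH(P_U,Q_U).
\]
So $\dH^2(P_U,Q_U)\ge\gamma/32$, and the check on $U$ rejects.
\end{proof}

To prove the upper bound of Theorem~\ref{thm:high}, run this test and then the tester of Fact~\ref{f:known}, repeated a constant number of times. A balanced net with $2^d\le n^{1/4}$ meets the hypotheses of that fact. The term $2^{d/2}d\log n/\gamma$ is absorbed, because $2^{d/2}/\gamma\le1/\gamma^2+2^d$ and $2^dd\log n=O(\sqrt n)$.

\subsection{Sample Complexity Lower Bound}\label{sec:hub}

\paragraph{The reference}
The net $Q$ has a root $h$, the \emph{hub}, which is a fair sign. It has $J=\lfloor n/(2d)\rfloor$ \emph{sinks}, each with its own $d-1$ \emph{helpers}. The remaining nodes form the \emph{pool} $\cA$, so $|\cA|\ge n/3$.

Each helper and each pool node has the single parent $h$ and the table $\rho x_h$. A sink $j$ has the table
\[
q_j=\omega x_h+\tau\sum_{v\text{ helper of }j}x_v .
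\]
We take $\rho=1/(8d)$ and $\tau=c_0\rho$, for a small absolute constant $c_0$, and we require $0<\omega\le\tau\rho$. Then all tables are at most $1/4$ in absolute value. Each parental configuration of a sink has probability between $2^{-d-1}$ and $2^{-d+1}$. In particular, $Q$ is balanced.

Without helpers, two sinks would have covariance $\omega^2$, which is too small for condition (iv) of Definition~\ref{def:nd}. With helpers, their covariance is linear in $\omega$ unless we condition on all $2(d-1)$ of their helpers. When $d\ge3$, a set of size $d$ cannot contain them all.

\begin{lemma}\label{lem:hub}
For $d\ge3$, the net $Q$ is $\Omega(\omega/d^2)$-non-degenerate.
\end{lemma}

The proof is in Appendix~\ref{app:nd}. We set $\omega=C_3d^2\gamma$ for a large constant $C_3$, so that $Q$ is $\gamma$-non-degenerate. The assumption $\gamma\le\gamma_0/d^4$ ensures that $\omega\le\tau\rho$.

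\paragraph{The alternatives}
Put $t=\omega/\rho=8C_3d^3\gamma$, and order the pool before the sinks. Fix $k$ sinks. For each of them, choose an independent uniform $a\in\cA$, and replace the term $\omega x_h$ in its table by $tx_a$. This preserves the in-degree and the number of edges. The perturbation is
\[
g_j=t\xi_a,\qquad\xi_a=x_a-\rho x_h,
\]
and $|g_j|\ge t/2$ everywhere.

Under $Q$, the variable $\xi_a$ has mean zero and variance at most $1$, given all other nodes. The table $q_j$ does not involve the pool. So for $a\ne a'$, the product in the definition of $\chi_j$ has expectation exactly $1$. For $a=a'$, its expectation is at most $(1+2t^2)^m$. Therefore
\[
\E_Q\sum_j\chi_j\le\frac{3k}n\big(e^{2mt^2}-1\big).
\]
By Lemma~\ref{lem:mix}, there is a constant $\kappa>0$ such that the mixture is within $1/10$ of $Q^{\otimes m}$ whenever
\begin{equation}\label{eq:hub}
m\le\kappa\,\frac{\log(1+n/k)}{t^2}.
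\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:high}]
Lemma~\ref{lem:fixed}, applied to the sinks with $p=2^{1-d}$, gives the first term.

Suppose that $\gamma\ge\eps/\sqrt n$, and take $k=\lceil4A_0^2\eps^2/t^2\rceil$. For large $C_3$ we have $k\le J$. By Lemma~\ref{lem:far}, every alternative is at distance more than $\eps$. So~\eqref{eq:hub} gives the lower bound $\Omega(1/(d^6\gamma^2))$. If $\gamma\ge\eps n^{-1/2+\eta}$, then $k=O(1+n^{1-2\eta})$, and the logarithm in~\eqref{eq:hub} is $\Omega(\log n)$.

For $\gamma<\eps/\sqrt n$, use the reference built for the value $\eps/\sqrt n$. It is also $\gamma$-non-degenerate.
\end{proof}

For trees, \cite[Section 8.2.1]{CDKS20} uses a second notion of non-degeneracy, which asks only that each edge have strength at least $\gamma$. Under that notion, it verifies the structure with $O(\log n/\gamma^4)$ samples. The two notions turn out to have different sample complexities.

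\begin{corollary}\label{cor:star}
Let $\eps n^{-1/2+\eta}\le\gamma\le1/4$. Over balanced trees whose edges all have strength at least $\gamma$, the maximum of $N_1(Q,\eps)$ is $\Theta(\sqrt n/\eps^2+\log n/\gamma^2)$.
\end{corollary}
\begin{proof}
With $M=A(\sqrt n/\eps^2+\log n/\gamma^2)$, no edge is faint. By Proposition~\ref{prop:missing}(a), Steps 1 and 2 of the tree tester then suffice. For the lower bound, use the construction above with $\lfloor n/2\rfloor$ sinks, no helpers, $\rho=1/2$, and $\omega=\gamma$. The derivation of~\eqref{eq:hub} is unchanged. Choose $k$ as in the last proof, and apply Lemma~\ref{lem:fixed} for the first term.
\end{proof}

This reference is a star with $m^*=O(n^{1/4}/(\eps\gamma))$. Taking $\gamma=\eps n^{-1/3}$, for example, shows that the upper bound of Theorem~\ref{thm:inst} fails without a bound on the number of neighbors.

\section{Structure Testing}\label{sec:struct}

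\subsection{Structure Testing Algorithm}

The upper bound of Theorem~\ref{thm:struct} combines known results. Follow the algorithm of~\cite{CDKS20}, but test each required triple with the tester of Fact~\ref{f:ci}. Take the majority of $O(d\log n)$ repetitions, using the same samples for all triples. Accept if every triple is declared dependent. Completeness is the definition of non-degeneracy, and soundness is Fact~\ref{f:equiv}.

\subsection{Sample Complexity Lower Bound}

Take $k=1$ in Section~\ref{sec:hub}. In each alternative, a sink depends on a pool node even after we condition on its parents in $Q$. So the alternative cannot be written with the structure of $Q$, and~\eqref{eq:hub} gives the term $\log n/(d^6\gamma^2)$. For bounded $d$, this term dominates the other one.

For the other term, we embed an arbitrary instance of conditional independence testing. The difficulty is that all the other required dependences must hold, whatever the instance is. We arrange this by mixing the instance into a fixed background distribution.

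Consider $d+1$ \emph{core} nodes $W_1,W_2,Z_1,\dots,Z_{d-3},X,Y$. Let $\cS$ be the complete DAG on the core, in this order, with all other nodes isolated. Call the triple that conditions $X$ and $Y$ on all other core nodes the \emph{special} triple.

\begin{lemma}\label{lem:base}
There is a distribution $R$ on the core with the following properties:
\begin{itemize}
\item it gives probability zero to $(W_1,W_2)=(1,1)$;
\item it satisfies $X\perp Y\mid(W,Z)$;
\item it has $\Gamma_R\ge\lambda$ for every non-special triple in the core, where $\lambda=\Theta(d^{-8})$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:nd}. Let $D$ be a distribution of $(X,Y,Z)$, and put $\alpha=\lambda/16$. Define $P_D$ as follows. With probability $1-\alpha$, draw the core from $R$. Otherwise set $W=(1,1)$ and draw $(X,Y,Z)$ from $D$. The other nodes are independent fair signs, so conditioning on them has no effect. A sample of $P_D$ costs at most one sample of $D$.

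By Lemma~\ref{lem:cov}, every non-special triple has $\Gamma_{P_D}\ge\lambda-8\alpha=\lambda/2\ge8\gamma$. The two parts of the mixture use disjoint values of $W$, so the special triple has $\Gamma_{P_D}=\alpha\Gamma_D$.

If $D$ has distance at least $4\gamma/\alpha$ from conditional independence, then $\alpha\Gamma_D\ge8\gamma$. Hence $P_D$ is $\gamma$-non-degenerate with structure $\cS$, and the structure tester must accept it.

If $D$ satisfies $X\perp Y\mid Z$, then $P_D$ does not need the edge from $X$ to $Y$. Use this spare edge to give two of the isolated nodes a nonzero correlation. The resulting net has no more edges than $\cS$ and cannot be written with structure $\cS$. The tester must reject it with probability at least $2/3$. Letting the correlation tend to zero shows that the same holds for $P_D$.

By Fact~\ref{f:ci}, the tester needs $\Omega(\CI(2^{d-3},4\gamma/\alpha))=\Omega(\CI(2^d,\gamma)/d^{16})$ samples. This completes the proof of Theorem~\ref{thm:struct}.

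\appendix

\section{Omitted Proof from Section~\ref{sec:tree}}\label{app:table}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
A quadratic statistic may have large variance under an arbitrary $P$. As in~\cite{CCKLW21}, we treat large variance as a reason to reject.

Assume that $M$ is an integer and that $\|w\|_2=1$. Let $\phi=(\sqrt{w_j}\,\varphi_{j,a})_{j,a}$ and $K(x,x')=\phi(x)\cdot\phi(x')$. Then $\|\phi\|_2^2\le4\|w\|_1\le4M$, and so $|K|\le4M$. The mean $\mu=\E_P\phi$ satisfies $\|\mu\|_2^2=\sum_jw_j\disc_j^2$.

Let $B$ be a large constant and $T=\sqrt{BM}/2$. In one round, we draw samples $X^1,\dots,X^M$ and $Y^1,\dots,Y^M$, and reject if any of the following holds:
\[
\text{(a) }\max_{s,t}|K(X^s,Y^t)|>T,\qquad
\text{(b) }\frac1M\sum_sK(X^s,Y^s)^2>B,\qquad
\text{(c) }\frac1{M^2}\sum_{s,t}K(X^s,Y^t)>\frac BM .
\]
The test runs $500$ independent rounds and accepts if none of them rejects.

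\emph{Completeness.} Under $Q\otimes Q$, revealing the nodes in topological order writes $K$ as a sum of martingale differences. The $j$th difference is at most $4w_j$ in absolute value, and its second moment is at most $w_j^2$. Thus $\E K^2\le1$. By Azuma's inequality, (a) has probability at most $2M^2e^{-BM/128}$. By Markov's inequality, (b) has probability at most $1/B$. Since $\E_Q\phi=0$, the terms in (c) are centered and uncorrelated, so (c) has probability at most $1/B^2$. For large $B$, the total error is below $0.01$.

\emph{Soundness.} Suppose that $\|\mu\|_2^2\ge C_0/M$. It is enough to show that a round rejects with probability at least $1/96$.

Call $x$ \emph{bad} if $\Pr_{Y\sim P}[|K(x,Y)|>T]>1/M$. If the bad points have mass at least $1/M$, then (a) holds with probability at least $(1-1/e)^2$. Otherwise, with probability at least $(1-1/M)^{2M}\ge1/16$, no sample is bad. Condition on this event. The samples are then independent draws from $P'$, the distribution $P$ conditioned on not being bad. The mean $\mu'$ of $\phi$ under $P'$ satisfies $\|\mu'-\mu\|_2\le4/\sqrt M$. So $\|\mu'\|_2^2\ge C_0/(4M)$ when $C_0\ge64$.

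It remains to show that the round rejects with probability at least $1/6$ under $P'$. Let $p=\Pr[|K|>T]$ and $V_T=\E[K^2\one_{|K|\le T}]$, both under $P'\otimes P'$. There are three cases.

\begin{itemize}
\item \emph{$p\ge1/M^2$.} Let $Z$ count the pairs $(s,t)$ with $|K(X^s,Y^t)|>T$, so that $\E Z\ge1$. Given either member of a pair, this event has probability at most $2/M$. Hence $\E Z^2\le(\E Z)^2+5\E Z$, and (a) holds with probability at least $(\E Z)^2/\E Z^2\ge1/6$.

\item \emph{$V_T\ge2B$.} The average in (b) is at least the average of the terms $K^2\one_{|K|\le T}$. The latter has mean $V_T$ and variance at most $T^2V_T/M=BV_T/4$. By Chebyshev's inequality, (b) holds with probability at least $1/2$.

\item \emph{$p<1/M^2$ and $V_T<2B$.} Now $V=\E K^2\le2B+16$. The matrix $\E_{P'}\phi\phi^{\top}$ has Frobenius norm $\sqrt V$, so $\E_{P'}(\phi\cdot\mu')^2\le\sqrt V\|\mu'\|_2^2$. The average in (c) therefore has mean $\|\mu'\|_2^2$ and variance at most
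\[
\frac V{M^2}+\frac{2\sqrt V\,\|\mu'\|_2^2}M .
\]
If $C_0$ is large in terms of $B$, Chebyshev's inequality shows that (c) holds with probability at least $1/2$.\qedhere
\end{itemize}
\end{proof}

\section{Omitted Proofs from Sections~\ref{sec:high} and~\ref{sec:struct}}\label{app:nd}

\begin{proof}[Proof of Lemma~\ref{lem:hub}]
Fix a required triple $(u,v,S)$ and any value $z$ of $X_S$. We show that $|\Cov(X_u,X_v\mid z)|=\Omega(\omega\tau\rho)$. The result then follows from Lemma~\ref{lem:cov}. A \emph{block} is a pool node, or a sink together with its helpers. The blocks are independent given the hub.

Suppose for now that $h\notin S$. Reveal the nodes of $S$, with the sinks last. Each changes the odds of $X_h$ by a factor at most $e^{3\rho}$. Since $3\rho d=3/8$, we have $V=\Var(X_h\mid z)\ge1/2$. For a node $i\notin S\cup\{h\}$, let $\lambda_i$ be the coefficient of $X_h$ in $\E[X_i\mid z,X_h]$. There are three possibilities.
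\begin{itemize}
\item For a pool node, or a helper whose sink is outside $S$, we have $\lambda_i=\rho$.
\item For a sink with $r$ helpers outside $S$, we have $\lambda_i=\omega+r\tau\rho$.
\item For a helper whose sink is in $S$, the law of $X_i$ given $z$ and $X_h$ is proportional to $(1+\rho X_hx)(1+sx)$. Here $s$ depends on $z$ and $X_h$, and $|s|\le2\tau$. So $\lambda_i=\rho+O(\tau)\ge\rho/2$.
\end{itemize}

If one of $u,v$ is the hub, and the other is $i$, the covariance is $\lambda_iV\ge\omega/2$. Otherwise, we use
\[
\Cov(X_u,X_v\mid z)=\E\big[\Cov(X_u,X_v\mid z,X_h)\,\big|\,z\big]+\lambda_u\lambda_vV,
\]
where the last term is omitted if $h\in S$.

\emph{Different blocks.} The triple is required only if $h\notin S$, and the first term vanishes. If $u$ and $v$ are both sinks, then one of them has a helper outside $S$, because $2(d-1)>d$. So in all cases one coefficient is at least $\tau\rho$ and the other is at least $\omega$.

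\emph{A helper and its sink.} The first term equals $\tau(1-\rho^2)$, and the second is nonnegative.

\emph{Two helpers of one sink.} If the sink is outside $S$, the first term vanishes. If it is in $S$, the law of the two helpers given $z$ and $X_h$ is proportional to
\[
(1+\rho X_hx)(1+\rho X_hy)(1+s(x+y)),\qquad|s|=\Theta(\tau).
\]
This $2\times2$ table has determinant $-4s^2(1-\rho^2)^2$, so the first term is $-\Theta(\tau^2)$. If $h\in S$, the triple is required only when the sink is in $S$, and the covariance then has absolute value $\Omega(\tau^2)$. If $h\notin S$, the second term is at least $\rho^2/8$, and it dominates the first when $c_0$ is small.

Since $\omega\le\tau\rho$, all these bounds are $\Omega(\omega\tau\rho)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $R_0$ be uniform on the configurations of the core with $(W_1,W_2)\ne(1,1)$. Let $H(x)=\sum x_ux_v$, summed over all pairs of core nodes except $\{X,Y\}$. Take $R$ proportional to $R_0e^{\beta H}$, where $\beta=\kappa/d^4$ and $\kappa$ is a small constant. The first two properties are immediate. Also, $R/R_0=1+O(\beta d^2)$ on the support.

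Fix a non-special triple $(u,v,S)$. Consider the values $z$ of $X_S$ in which every observed coordinate of $W$ equals $-1$. They have constant total probability. It is enough to show that $|\Cov_R(X_u,X_v\mid z)|=\Omega(\beta^2)$ for each of them.

\emph{The pair $\{W_1,W_2\}$.} The covariance is $-4/9+O(\beta d^2)$.

\emph{The pair $\{X,Y\}$.} Let $\Sigma$ be the sum of the other core variables. Given these variables, $X$ and $Y$ are independent, and both have mean $\tanh(\beta\Sigma)$. So the covariance is $\Var_R(\tanh(\beta\Sigma)\mid z)$. Since the triple is not special, some variable in $\Sigma$ is unobserved, and $\Var_{R_0}(\Sigma\mid z)\ge8/9$. The covariance is therefore $\Omega(\beta^2)$.

\emph{Any other pair.} We may assume that $v\notin\{W_1,W_2\}$. Under $R_0(\cdot\mid z)$, the variable $X_v$ is a fair sign independent of all the others. Expanding the exponential gives
\[
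\Cov_R(X_u,X_v\mid z)=\beta\sum_r\Cov_{R_0}(X_u,X_r\mid z)+O(\beta^2d^4),
\]
where $r$ ranges over the nodes paired with $v$ in $H$. The sum equals $8/9-4/9$ if $u$ is a coordinate of $W$ and the other coordinate is unobserved. Otherwise it equals $1$. For small $\kappa$, the covariance is $\Omega(\beta)$.
\end{proof}

\end{document}
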